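# Random Linear Programs: The Farthest Vertex and the Number of Unbounded Edges below Wendel's Threshold

Claude

*Autonomous unpublished manuscript*

Let a polyhedron in $\mathbb R^n$ be given by $m$ constraints $a_i^Tx\le1$, where the $a_i$ are independent and uniform on the unit sphere. The largest norm $T$ of a vertex takes the place of the encoding length in the average case analysis of a phase-I algorithm by Huhn and Borgwardt. We ask how large $T$ is when the polyhedron is unbounded. For fixed $\alpha>1$, large $n$ and $\alpha n\le m\le 2n$ we show that $E[\ln T]$ has the exact order $n^{2/3}(2n-m+\sqrt n)^{1/3}$. Given unboundedness, this is also the typical order of $\ln T$ and of the logarithm of the number of unbounded edges. In particular, at $m=2n$ an unbounded polyhedron typically has $\exp(\Theta(n^{5/6}))$ unbounded edges, although their expected number is $2^{n-o(n)}$.

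*Key Words:* Linear Programming, Probabilistic Analysis, Random Cones, Extreme Rays

## 1. PREFACE

An average case analysis of an interior-point-method replaces the encoding length by geometric figures of a random polyhedron. For phase I, Huhn and Borgwardt [11] use the largest norm $T$ of a vertex. Their algorithm finds an approximate analytic center or proves unboundedness within $O(m\ln(1+T))$ iterations. They estimate this bound under the Rotation-Symmetry-Model of Borgwardt [2], specialized to the unit sphere, for $m\ge5n-1$.

In that range the polyhedron is bounded, except with exponentially small probability. But $T$ was designed to make sense for unbounded polyhedra, and by Wendel's theorem [16] these are the rule when $m$ is well below $2n$. This paper is concerned with the resulting question: *how far out does the last vertex of a random unbounded polyhedron lie?*

For a bounded polyhedron, $T$ is the condition number studied by Bürgisser, Cucker and Lotz [3], who bound its expected logarithm by $2\ln n+3.31$. For an unbounded polyhedron the two figures are different. We will see that $T$ is then governed by the number $N$ of extreme rays of the recession cone.

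The expected face numbers of such cones go back to Cover and Efron [4]. Their high-dimensional behaviour was studied by Donoho and Tanner [6], Hug and Schneider [10], and Godland, Kabluchko and Thäle [8]. Kabluchko [12] obtains distributional results by Gale duality. Bonnet and O'Reilly [1] count the facets of the polar polytope by height, and they point out that expected numbers can diverge while the objects counted are absent with high probability. We know of no earlier determination of the typical order of $\ln N$ or $\ln T$ up to the threshold $m=2n$. The expectation of $N$ does not give it, and most of our work goes into a count that disregards the rare instances responsible for that expectation.

The paper is organized as follows. Section 2 fixes the notation and lists the tools. Section 3 determines the order of $\ln N$. Section 4 passes from rays to vertices and contains the main results, Theorems 4.1 and 4.2.

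We show, for fixed $\alpha>1$, large $n$ and $\alpha n\le m\le2n$, that $E[\ln T]$ has the order
$$\Lambda:=n^{2/3}\,(2n-m+\sqrt n)^{1/3}.$$
Given unboundedness, both $\ln T$ and $\ln N$ lie between constant multiples of $\Lambda$, with a probability as close to 1 as desired. So the farthest vertex is exponentially far away if $m/n$ is fixed in $(1,2)$, and its exponent vanishes like $(2-m/n)^{1/3}$. At $m=2n$ we have $E[\ln T]=\Theta(n^{5/6})$. After only $3\sqrt{n\ln n}$ further constraints this has dropped to $O(\ln n)$.

## 2. MATHEMATICAL INTRODUCTION

### 2.1. Basic Notations

Let $m>n$ and $d:=m-n$. The rows $a_1,\dots,a_m$ of $A$ are independent and uniform on the unit sphere $\omega_n\subset\mathbb R^n$, and $e$ is a vector of ones. We study
$$X_P:=\{x\mid Ax\le e\}\qquad\text{and}\qquad\mathcal K:=\{x\mid Ax\le0\}.$$
With probability 1 the data are in general position. Then $X_P$ is pointed, and it is unbounded if and only if $\mathcal K\ne\{0\}$, in which case $\mathcal K$ has interior points. Each extreme ray of $\mathcal K$ makes exactly $n-1$ constraints tight and is the direction of exactly one unbounded edge of $X_P$. We identify rays with unit vectors and define:

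- $T\ge1$, the largest norm of a vertex of $X_P$;
- $N$, the number of extreme rays of $\mathcal K$;
- $D$, the diameter of $\mathcal K\cap\omega_n$.

An upper index $(i)$ means that constraint $i$ has been deleted. For $m\le2n$ we put
$$\eta:=\frac{2n-m+\sqrt n}{n},\qquad\text{so that}\quad\Lambda=n\eta^{1/3}.$$

Multiplying the rows of $A$ by independent $\chi_n$ variables gives a standard Gaussian matrix $G$ with the same cone $\mathcal K$. A bar denotes the mean of the entries of a vector, and $\bar g$ is the mean of the rows $g_i$ of $G$. We write $x_\pm=\max\{\pm x,0\}$.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated. Throughout, $n$ is sufficiently large.

### 2.2. Tools

For a closed set $S$ of unit vectors let $w(S):=E\sup_{z\in S}g^Tz$, where $g$ is standard Gaussian.

**LEMMA 2.1.**

1. *(Wendel [16].) $P(\mathcal K\neq\{0\})=p(m,n):=P(\mathrm{Bin}(m-1,\frac12)\le n-1)$. In particular, $p(m,n)\ge\frac12$ for $m\le2n$.*
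2. *(Gordon [9], with Gaussian concentration.) If $w(S)\le\sqrt{j-1}$, a uniformly random subspace of codimension $j$ meets $S$ with probability at most $\exp(-\frac12(\sqrt{j-1}-w(S))^2)$.*
3. *(Affine Blaschke–Petkantschin formula [14, Section 7.2].) Write $n$ independent standard Gaussian points of $\mathbb R^n$ in a random orthonormal frame whose last axis is normal to their affine hull, with random orientation. Their common last coordinate is $N(0,1/n)$. The $n\times(n-1)$ matrix $\Gamma_B$ of the other coordinates is independent of it and has the standard Gaussian law weighted by $\Delta/E\Delta$, where $\Delta=|\det(\Gamma_B,e)|$.*
4. *(Linear Blaschke–Petkantschin formula [14, Section 7.2].) Write a standard Gaussian $n\times(n-1)$ matrix as $QZ$, where $Q$ is an orthonormal basis of its range, depending only on that range. The range is uniformly distributed. The matrix $Z$ is independent of it and has the standard Gaussian law weighted by $|\det Z|/E|\det Z|$.*

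We also use Chernoff's bounds and the usual bounds for extreme singular values of Gaussian matrices [5]. The expected maximum of $M$ centered Gaussian variables of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\ln M}$.

*Remark 2.1.* Sign symmetry gives $E[N]=\binom m{n-1}2^{-(m-n)}$. At $m=2n$ this is $2^{n-o(n)}$.

## 3. THE NUMBER OF UNBOUNDED EDGES

### 3.1. The Depth of the Cone

Define the *depth*
$$\theta:=\max\{\min_iu_i\mid u\in\operatorname{range}G,\ \bar u=1\}.$$
Almost surely $\theta<1$, and $\mathcal K\ne\{0\}$ if and only if $\theta>0$.

**LEMMA 3.1.** *For $m\le2n$ and $24\eta\le t\le1$,*
$$P\big(\max\{\theta,\theta^{(1)},\dots,\theta^{(m)}\}\ge t\big)\le e^{-ct^2n}.$$

*Proof.* Let $S$ consist of the unit vectors $u\in\mathbb R^m$ for which there is an index $i$ with
$$u_j\ \ge\ \frac t{m-1}\sum_{l\ne i}u_l\ \ge\ 0\qquad\text{for all }j\ne i.$$
On the event in question, the range of $G$ meets $S$. (If $\theta\ge t$, take for $i$ the index of a largest entry.)

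Let $g\in\mathbb R^m$ be standard Gaussian. Since $E(g_j)_->\frac13$, with probability $1-e^{-cm}$ any $m-1$ of the numbers $(g_j)_-$ have mean at least $\frac13$. In that case every $u\in S$ satisfies
$$g^Tu\le g_iu_i+\sum_{j\ne i}\big((g_j)_+-\tfrac t3\big)u_j\le\Big(\|g\|_\infty^2+\sum_j(g_j-\tfrac t3)_+^2\Big)^{1/2}.$$
For $0\le x\le\frac13$ we have $E(g_j-x)_+^2\le\frac12-\frac x2$. Therefore
$$w(S)^2\le\frac m2-\frac{tm}6+C\ln m.$$
The range of $G$ has codimension $d$, and $d-1\ge\frac m2-\eta n$. Hence $d-1-w(S)^2\ge tn/12$, and part 2 of Lemma 2.1 applies. ∎

### 3.2. A Transformation of Coordinates

Suppose $\theta>0$. By linear programming duality, $\theta\bar g$ is the point at which the ray from $\bar g$ through the origin leaves $\operatorname{conv}(g_1,\dots,g_m)$. It lies in a facet, which is almost surely unique. Relabel the rows so that this facet has the index set $B=\{1,\dots,n\}$. Use a random orthonormal frame whose last axis is its outer normal.

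Now we move the origin to the exit point and write
$$G^*:=G-\theta\,e\,\bar g^T=(\Gamma,\,-s),\qquad\Gamma\in\mathbb R^{m\times(n-1)},\quad s\in\mathbb R^m.$$
Then $s\ge0$ and $s_B=0$, and the rows of $\Gamma_B$ contain $0$ in their convex hull. For $x=(\xi,\sigma)$ the vector $u=-Gx$ is
$$u=\sigma s-\Gamma\xi+\tau e,\qquad\tau=\theta\bar u.\tag{1}$$

We compare $(\Gamma,s)$ with the following *reference distribution* $P_0$. The numbers $y_i$ ($i\in B$) and $s_j$ ($j\notin B$) are independent absolute values of standard Gaussians. The remaining entries of $y,s\in\mathbb R^m$ vanish. Given $(y,s)$, the columns of $\Gamma$ are independent standard Gaussian vectors in $y^\perp$.

Equivalently, $\Gamma_B=QZ$, where $Q$ is an orthonormal basis of $y_B^\perp\subset\mathbb R^n$, and $Z$ and the rows of $\Gamma$ outside $B$ are independent and standard Gaussian.

**LEMMA 3.2.** *For $t\le\frac12$ and every measurable set $\mathcal E$,*
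$$P\big(0<\theta\le t,\ (\Gamma,s)\in\mathcal E\big)\le8n^2e^{3tn}\,P_0(\mathcal E)^{1/2}.$$

*Proof.* There are $2\binom mn$ choices for the facet and its orientation. For each of them we use the coordinates of Lemma 2.1, part 3. Let $h$ be the common last coordinate on $B$, and let $\widetilde\Gamma$ collect the first $n-1$ coordinates of all rows. The last coordinates outside $B$ are $h-s_j$, and
$$h=-\frac{\theta\bar s}{1-\theta},\qquad\widetilde\Gamma=\Big(I+\frac\theta{1-\theta}\,\frac{ee^T}m\Big)\Gamma.$$
So the passage to the variables $(\theta,s,\Gamma)$ has the Jacobian $\bar s\,(1-\theta)^{-(n+1)}\le\bar s\,e^{3tn}$.

The translation does not change $\Delta$. It shortens the mean row, so the Gaussian density at $G$ is at most that at $G^*$. After integrating over $\theta$, our probability is at most
$$2\binom mn2^{-(m-n)}\sqrt n\,e^{3tn}\;E\Big[1_{\mathcal E}\;\bar s\,\frac\Delta{E\Delta}\,1\{0\in\operatorname{conv}(\text{rows of }\Gamma_B)\}\Big].$$
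Here $s$ is distributed as under $P_0$, and $\Gamma$ is an independent standard Gaussian matrix.

Apply part 4 of Lemma 2.1 to $\Gamma_B$, and let $\hat y$ be a unit normal of its range. The last indicator says that $\hat y$ or $-\hat y$ is nonnegative. This has probability $2^{-(n-1)}$.

Moreover, $\Delta=|\det Z|\,|e^T\hat y|$, where $|e^T\hat y|\le\sqrt n$ and $E|e^T\hat y|\ge\frac12$. Since $\binom mn\le2^m$, we obtain the bound
$$8n\,e^{3tn}\,E_0\Big[1_{\mathcal E}\,\bar s\,\frac{(\det Z)^2}{E_0(\det Z)^2}\Big].$$
Under $P_0$, $(\det Z)^2$ is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_{n-1}$. So the quotient has second moment $n(n+1)/2$. It is independent of $\bar s$, and $E_0\bar s^2\le1$. The Cauchy–Schwarz inequality finishes the proof. ∎

### 3.3. Two Estimates under the Reference Distribution

In this section $\frac32n\le m\le2n$ and $n^{-1/2}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. We look at the part $\tau\le\varepsilon$ of the polyhedron
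$$\Pi:=\{(\xi,\tau)\mid u:=s+\tau e-\Gamma\xi\ge0\}.$$
On $\Pi$ we have $y^Tu=\tau\,y^Te$, and hence $\tau\ge0$.

#### 3.3.1. The Radius

The following auxiliary estimate is a width calculation of the kind used for the spherical perceptron (compare [15]).

**LEMMA 3.3.** *With $P_0$-probability at least $1-\exp(-cn\varepsilon^{2/3})$, every $\xi$ with $\Gamma\xi\le s+\varepsilon e$ satisfies $\|\xi\|\le C\varepsilon^{1/3}$.*

*Proof.* Put $R:=b\varepsilon^{1/3}\le1$ and $\beta:=b/R$, with a large constant $b$. By Chernoff's bounds, with probability $1-\exp(-cn\varepsilon^{1/3})$,
$$y^Te\le n,\qquad\sum_{i\in B}e^{-\beta^2y_i^2/2}\le\frac{2n}\beta,\qquad\#\{j\notin B\mid s_j\le R\}\ge\frac{Rn}{10}.$$
Fix such $y$ and $s$, and let
$$S:=\{z\in y^\perp\mid\|z\|^2=d,\ Rz\le s+\varepsilon e\}.$$
For $x\ge0$ define
$$\psi(a,x):=\sup_{z\le x}(2az-z^2)=a^2-(a-x)_+^2\le a_-^2+2a_+x.$$
As $y^Tz=0$ on $S$, every $z\in S$ and $g\in\mathbb R^m$ satisfy
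$$2g^Tz-d\le\sum_{i=1}^m\psi\Big(g_i+\beta y_i,\ \frac{s_i+\varepsilon}R\Big).$$

Now let $g$ be standard Gaussian. A term with $i\notin B$ has expectation at most $1$, and at most $1-c_1$ if $s_i\le R$, where $c_1>0$ is absolute. The terms with $i\in B$ contribute at most
$$\sum_{i\in B}\Big(e^{-\beta^2y_i^2/2}+2(1+\beta y_i)\frac\varepsilon R\Big)\le\frac{2Rn}b+\frac{4Rn}{b^2}.$$
For large $b$ it follows that $w(S/\sqrt d)\le\sqrt d-cR\sqrt n$.

The range of $\Gamma$ is uniform in $y^\perp$ and has codimension $d$ there. By Gordon's theorem it misses $S$ with probability $1-\exp(-cR^2n)$. The set $\{\Gamma\xi\mid\Gamma\xi\le s+\varepsilon e\}$ is convex and contains $0$, so it then lies in the ball of radius $R\sqrt d$. Finally, the smallest singular value of $\Gamma$ is at least $\sqrt n/10$ with probability $1-e^{-cn}$. ∎

#### 3.3.2. The Number of Low Vertices

Let $V$ be the number of $n$-element index sets $I$ such that $u_I=0$ at some point of $\Pi$ with $\tau\le\varepsilon$.

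A direct first moment calculation for $V$ leads to integrals $\int du_i/u_i$, and so it loses logarithmic factors. We avoid this by rounding the slacks randomly, as in Maurey's empirical method [13]. A vertex with too many tiny slacks rounds to a point of small support that nearly satisfies too many equations. With high probability no such point exists.

**LEMMA 3.4.** *Put $k:=n\varepsilon^{1/3}$. Then $P_0(V>e^{Ck})\le e^{-ck}$.*

*Proof.* Let $J=B\setminus I$ and $J'=I\setminus B$. These sets have a common size $K\le n$. Since $k\ge n^{5/6}$, powers of $n$ are harmless, and it suffices to treat one $K\ge1$. Put
$$\kappa:=\max\{k,K\},\qquad q:=\kappa/n,\qquad\ell(x):=(\ln(q/x))_+ .$$
Let $\mathcal G$ be the event
$$y^Te\le n,\qquad\max_js_j\le n,\qquad\prod_{i\in B}\min\{1,y_i/q\}^{1/2}\ge e^{-2\kappa}.$$
The reciprocal of the product has expectation at most $(1+q)^n\le e^\kappa$. Hence $P_0(\mathcal G^c)\le e^{-c\kappa}$. From now on $u$ and $y$ denote the restrictions to $B$.

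*Part 1: The equations.* Fix $J'$. Eliminating $\xi$, we see that a set $I$ counted by $V$ gives $u\ge0$ with support in $J$, and $\tau\in[0,\varepsilon]$, such that
$$y^Tu=\tau\,y^Te,\qquad\Gamma_{J'}Z^{-1}Q^T(\tau e-u)=s_{J'}+\tau e.$$
Let $V_{J'}$ be the number of sets $J$ for which such a solution exists. For any $V_0>0$,
$$P_0\Big(\mathcal G,\ \sum_{J'}V_{J'}>V_0\Big)\le\sum_{J'}E_0\big[1_{\mathcal G}\min\{1,V_{J'}/V_0\}\big].\tag{2}$$
Each term on the right depends only on the joint law of $y$, $s$ and $\Gamma_{J'}Z^{-1}$.

Let $Y\in\mathbb R^{K\times K}$ and $H\in\mathbb R^{K\times n}$ be standard Gaussian, independent of each other and of $(y,s)$. Given $(y,s)$, the matrices $\Gamma_{J'}Z^{-1}$ and $Y^{-1}HQ$ have the same law. Indeed, the graph of the first is the range of a Gaussian matrix and the graph of the second is the kernel of one, so both graphs are uniform subspaces. As $\tau e-u\in y^\perp$, we may therefore work on $\mathcal G$ with the conditions
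$$y^Tu\le\varepsilon n,\qquad H(\tau e-u)=Y(s_{J'}+\tau e).\tag{3}$$

We may also assume that $Y$ and all $K$-column submatrices of $H$ have Frobenius norm at most $2\kappa$. The exceptions contribute at most $2n^{2K}e^{-\kappa^2/2}$ to (2).

*Part 2: Rounding.* Let $M_0\ge2$ be a large absolute integer, to be chosen below. For an integer $L$ with $2\le L\le L^*:=\lceil\ln n\rceil$, put $\delta:=qe^{2-L}\ge n^{-2}$.

An *$L$-witness* is a pair $(z,\tau')$ with $\tau'\in n^{-4}\mathbb Z\cap[0,1]$ and $z\in(\delta\mathbb Z_{\ge0})^B$, having $j\le K$ nonzero entries, such that
$$y^Tz\le4\varepsilon n,\qquad\sum_{z_i>0}\sqrt{\ell(z_i)}\le6\sqrt{M_0}\,\kappa,\tag{4}$$
$$\|H(\tau'e-z)-Y(s_{J'}+\tau'e)\|\le3\delta\kappa.\tag{5}$$

For a solution of (3) let $\nu_l:=\#\{i\in J\mid\ell(u_i)\ge l\}$. We claim the following. If $\nu_l\le M_0\kappa/l$ for all integers $1\le l<L$, then there is an $L$-witness with support in $J$ and
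$$\tfrac12\nu_L\le K-j\le\nu_{L-2}.\tag{6}$$

To see this, round each $u_i$ independently to a neighbouring multiple $z_i$ of $\delta$, with $Ez_i=u_i$. Then $E\|H(z-u)\|^2\le\delta^2\kappa^2$ and $Ey^Tz\le\varepsilon n$. An entry with $\ell(u_i)\ge L$ is rounded up with probability at most $e^{-2}$.

We use Markov's inequality three times. Since $\frac14+\frac14+2e^{-2}<1$, some outcome has all of the following properties:

- $\|H(z-u)\|\le2\delta\kappa$;
- $y^Tz\le4\varepsilon n$;
- at least $\nu_L/2$ entries in $J$ are rounded to zero.

Only entries below $\delta$ can become zero, so (6) holds. Replacing $\tau$ by a nearest grid point costs at most $4\kappa n^{-3}\le\delta\kappa$, which gives (5).

Finally, a nonzero $z_i$ is at least $\max\{\delta,u_i/2\}$, so $\ell(z_i)\le\min\{L,\ell(u_i)+1\}$. It follows that
$$\sum_{z_i>0}\sqrt{\ell(z_i)}\le2K+\sum_{1\le l<L}\frac{\nu_l}{\sqrt l}\le2\kappa+\kappa\sum_{l\ge1}\frac{\min\{1,M_0/l\}}{\sqrt l}\le6\sqrt{M_0}\,\kappa.$$
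This proves the claim.

*Part 3: Counting witnesses.* Let $W_{L,j}$ be the expected number, on $\mathcal G$, of $L$-witnesses with $j$ nonzero entries, summed over all $J'$. We show that
$$W_{L,j}\le\exp\big(C\sqrt{M_0}\,\kappa-L(K-j)\big)\,(k/\kappa)^{3j}.\tag{7}$$

First fix $z,\tau',y,H$. Given $s$, the vector $Y(s_{J'}+\tau'e)$ is a spherical Gaussian with standard deviation at least $\|s_{J'}\|$. So (5) has probability at most $\min\{1,(\rho/\|s_{J'}\|)^K\}$, where $\rho=C\delta\kappa/\sqrt K$.

The density of $s_{J'}$ is at most 1. Integration over $\|s_{J'}\|\le n^2$ in polar coordinates gives at most $n^2(C\delta\kappa/K)^K$. Summing over $\tau'$ and $J'$, and using $(\kappa/K)^K\le e^\kappa$, we get at most
$$2n^6\big(Ce^{-L}\kappa^2/K^2\big)^K\le e^{C\kappa-LK}.\tag{8}$$

Next we count the vectors $z$ satisfying (4). Put $\beta:=\kappa/(\varepsilon n)$, so that $\beta\ge q^{-2}$. On $\mathcal G$ the indicator of (4) is at most
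$$e^{(6+6\sqrt{M_0})\kappa}\prod_{z_i>0}e^{-\sqrt{\ell(z_i)}}\,e^{-\beta y_iz_i}\min\{1,y_i/q\}^{1/2}.$$
The $y_i$ are independent with densities at most 1, and
$$\int_0^\infty e^{-\beta yx}\min\{1,y/q\}^{1/2}\,dy\le\frac{\min\{1,\sqrt{q/x}\}}{\beta x}.$$
The positive multiples $x$ of $\delta$ in an interval $[qe^i,qe^{i+1})$, $i\in\mathbb Z$, satisfy $\sum1/x\le2/\delta$. The weight $e^{-\sqrt{\ell(x)}}\min\{1,\sqrt{q/x}\}$ is summable over these intervals. So each nonzero coordinate contributes a factor of at most $C/(\beta\delta)$.

Since $n/(\beta\delta)=e^{L-2}k^3/\kappa^2$, the expected number of vectors $z$ is at most
$$e^{C\sqrt{M_0}\kappa}\,\frac1{j!}\Big(\frac{Ce^Lk^3}{\kappa^2}\Big)^j\le e^{C\sqrt{M_0}\kappa+Lj}\,(k/\kappa)^{3j}.$$
Together with (8) this proves (7).

*Part 4: Conclusion.* Call a solution of (3) *irregular* if $\nu_L>M_0\kappa/L$ for some $L\le L^*$. The smallest such $L$ exceeds $M_0$. By Part 2 it yields an $L$-witness with $L(K-j)>M_0\kappa/2$.

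Choose $M_0$ so large that $M_0/2-C\sqrt{M_0}\ge2$. By (7), the sets $J'$ that admit an irregular solution then contribute at most $e^{-\kappa}$ to (2).

Every other solution yields an $L^*$-witness with $K-j\le M_0\kappa/(L^*-2)$. The support of such a witness lies in at most $n^{K-j}\le e^{L^*(K-j)}$ sets $J$. By (7), the expected number of pairs $(J,J')$ obtained in this way is at most
$$e^{C\kappa}\sum_j(k/\kappa)^{3j},$$
where the sum runs over the admissible $j$.

If $K\le k$, this is at most $e^{Ck}$. If $K>k$, then $j\ge K/2$, and it is at most $n(Ck/K)^{3K/2}\le e^{Ck}$ as well. We insert $V_0=e^{C'k}$ into (2), with $C'$ large enough. ∎

### 3.4. An Upper Bound

**THEOREM 3.1.** *There is $c_0>0$ such that, for $\frac32n\le m\le2n$ and $n^{-1/2}\le t\le c_0$, the following holds with probability at least $1-\exp(-cnt^{2/3})$. If $0<\theta\le t$, then*
$$\ln N\le Cnt^{1/3}\qquad\text{and}\qquad D\le Ct^{1/3}.$$

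*Proof.* Put $\varepsilon:=3t$. Let $\mathcal E$ be the event that one of the following fails: $\bar s\le1$, $\|\Gamma\|\le3\sqrt n$, the conclusion of Lemma 3.3, or the bound on $V$ in Lemma 3.4. Then $P_0(\mathcal E)\le\exp(-cnt^{2/3})$.

For small $c_0$ this outweighs the factor $8n^2e^{3tn}$ in Lemma 3.2. So we may assume $0<\theta\le t$ and $(\Gamma,s)\notin\mathcal E$.

Let $x=(\xi,\sigma)\in\mathcal K\setminus\{0\}$. In (1) we have $u\ge0$ and $\tau>0$. With $\sigma':=\max\{\sigma,\tau/\varepsilon\}$ it follows that $\Gamma\xi\le\sigma'(s+\varepsilon e)$. Hence $\|\xi\|\le C\varepsilon^{1/3}\sigma'$, and
$$\bar u\le\sigma'(1+3C\varepsilon^{1/3}+\varepsilon)\le2\sigma'.$$
This gives $\tau\le2t\sigma'<\varepsilon\sigma'$, and therefore $\sigma'=\sigma>0$. After scaling to $\sigma=1$ we have $\|\xi\|\le C\varepsilon^{1/3}$, which bounds $D$.

We also have $(\xi,\tau)\in\Pi$ with $\tau\le\varepsilon$. If $x$ is an extreme ray, minimize $\tau$ over the face of $\Pi$ defined by its $n-1$ tight constraints. The minimum is attained at a vertex. So these constraints are contained in a set $I$ counted by $V$, and $N\le nV$. ∎

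### 3.5. A Lower Bound

For Section 4 we need many rays that are also well separated. We find them by comparing the width of the cone with the two bounds just proved.

**THEOREM 3.2.** *Fix $\alpha\in(1,2)$ and $\gamma>0$. There are $c_1,c_2>0$, depending only on $\alpha$ and $\gamma$, with the following property for large $n$ and $\alpha n\le m\le2n$. For some $D_0\in[c_1\eta^{1/3},\frac12]$, with probability at least $1-\gamma$, either $\mathcal K=\{0\}$ or $\mathcal K$ has a set $\mathcal R$ of at least $e^{c_2\Lambda}$ extreme rays with mutual distances in $[c_1D_0,D_0]$.*

*Proof.* Constants may depend on $\alpha$ and $\gamma$.

*Part 1: $\eta\le\eta_0$, where $\eta_0$ is a small constant.* Apply Lemma 3.1 and Theorem 3.1 with $t=b\eta$, for a large constant $b$. Outside an event of probability $\gamma/4$, a nontrivial cone satisfies
$$D\le D_0:=Ct^{1/3}\le\tfrac12,\qquad\ln N\le C\Lambda.$$

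Put $j:=\lceil b'\eta n\rceil$. By the central limit theorem, a small constant $b'>0$ ensures $p(m,n)-p(m,n-j)\le\gamma/4$, uniformly in $m\le2n$. An independent uniform subspace of codimension $j$ meets $\mathcal K\setminus\{0\}$ with probability $p(m,n-j)$. Gordon's theorem therefore shows that
$$P\big(\mathcal K\ne\{0\},\ w(\mathcal K\cap\omega_n)\le\tfrac12\sqrt j\,\big)\le\gamma/4+e^{-cj}.$$

Assume that none of these exceptions occurs. Since $D\le\frac12$, every unit vector of $\mathcal K$ is a nonnegative combination of extreme rays with coefficient sum at most 2. For a fixed extreme ray $r_0$, this gives
$$\tfrac14\sqrt j-1\le E\max_r g^T(r-r_0),$$
where the maximum is taken over all extreme rays.

Let $\mathcal R$ be a maximal set of extreme rays with mutual distances at least $c_1D_0$. Replacing each ray by a nearest member of $\mathcal R$, we bound the right-hand side by
$$D_0\sqrt{2\ln|\mathcal R|}+c_1D_0\sqrt{2\ln N}.$$
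The second term is at most $Cc_1\sqrt{\eta n}$. For small $c_1$ we conclude that $\ln|\mathcal R|\ge c\,\eta n/D_0^2\ge c_2\Lambda$.

*Part 2: $\eta>\eta_0$.* Put $n':=d+\lfloor\eta_0d/4\rfloor\le n$, and turn the first $n-n'$ constraints into equations. The resulting face of $\mathcal K$ is a cone of the same model, with $n'+d$ constraints in dimension $n'\ge(\alpha-1)n$.

Its parameter $\eta$ lies in $[\eta_0/8,\eta_0]$, and it is nontrivial with probability tending to 1. Part 1 provides $e^{cn}$ suitable extreme rays of this face. They are extreme rays of $\mathcal K$. ∎

## 4. THE FARTHEST VERTEX

### 4.1. A Far Vertex Requires Many Rays

**LEMMA 4.1.** *For $m>n$, $L\ge0$ and $\lambda>0$,*
$$P(T>\lambda)\le3P\big(\max_iN^{(i)}>L\big)+\frac{Cmn^{5/2}(L+1)}\lambda.$$

*Proof.* We may assume $\lambda\ge Cn^2$. Put $\lambda':=\lambda/n$. By rotation symmetry, the direction of a farthest vertex is uniform and independent of $T$. Its first coordinate exceeds $1/n$ with probability at least $\frac13$. So it suffices to bound the probability that some vertex $x$ has $x_1>\lambda'$.

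Let $I$ be the set of the $n$ constraints tight at such a vertex. The point $(\lambda'/x_1)x$ lies in the section $X_P\cap\{x_1=\lambda'\}$, and its slacks in $I$ sum to at most $n$. Minimizing this sum over the section, we obtain a vertex $\tilde x$ of the section with the same property.

On the section, the slack of constraint $i$ is $-(a_i-e_1/\lambda')^Tx$, where $e_1$ is the first unit vector. Let $a_i'$ be the normalization of $a_i-e_1/\lambda'$. Then $r=\tilde x/\|\tilde x\|$ is an extreme ray of $\{A'x\le0\}$.

Almost surely, only $n-1$ constraints are tight at $r$. So some $i\in I$ is not tight. For this $i$, the vector $r$ is also an extreme ray of the cone without constraint $i$, and
$$|a_i'^Tr|\le2n/\lambda'.$$

The density of $a_i'$ with respect to the uniform distribution is $1+O(n/\lambda')$. We may therefore replace $A'$ by $A$, at a cost of $Cmn/\lambda'$ in probability. Now $a_i$ is independent of the rays of $\mathcal K^{(i)}$, and $P(|a_i^Tr|\le\delta)\le\delta\sqrt n$ for a fixed unit vector $r$. A union bound over $i$ and over at most $L$ rays completes the proof. ∎

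### 4.2. Many Rays Produce a Far Vertex

We add the last constraint separately. It creates a far vertex if it is almost parallel to an unbounded edge and cuts that edge.

The rays of Theorem 3.2 lie in a small cap, and a typical hyperplane passes far from its center. So a second moment argument must use a family with very weak correlations. We obtain one by reweighting, in the spirit of the measure decompositions in [7].

**LEMMA 4.2.** *Fix $c_1>0$. Let $\mathcal R$ consist of $M$ unit vectors with mutual distances in $[c_1D_0,D_0]$, where $D_0\le\frac12$. For a standard Gaussian vector $g$,*
$$P\big(\min_{r\in\mathcal R}|g^Tr|\le M^{-0.9}\big)\to1\qquad\text{uniformly as }D_0^4\ln M\to\infty.$$

*Proof.* Constants may depend on $c_1$. Put $\delta:=M^{-0.9}$ and $\lambda:=\ln M/(50D_0^2)$.

*Part 1: The weights.* Let $\mu$ maximize
$$F(\mu):=\sum_{r\in\mathcal R}e^{-\lambda\|r-\mu\|^2/2},\qquad\text{and put}\quad\pi_r:=\frac{e^{-\lambda\|r-\mu\|^2/2}}{F(\mu)}.$$
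Evaluating $F$ at a member of $\mathcal R$ shows $F(\mu)\ge M^{0.99}$, so $\pi_r\le M^{-0.99}$. The inequality $F(\mu+h/\lambda)\le F(\mu)$ reads
$$\sum_r\pi_r\,e^{h^T(r-\mu)}\le e^{\|h\|^2/(2\lambda)}\qquad\text{for all }h.\tag{9}$$
Also $\mu=\sum_r\pi_rr$, and so $\|r-\mu\|\le D_0$ for every $r$.

Let $p_r$ be the component of $r$ orthogonal to $\mu$. Then $\|p_r\|\le D_0$, and $\|p_r-p_{r'}\|\ge c_1D_0/2$ for $r\ne r'$. After discarding at most one vector, we have $\|p_r\|\ge c_1D_0/4$ for all $r$.

Let $\rho_{rr'}$ be the cosine of the angle between $p_r$ and $p_{r'}$. By (9),
$$\sum_{|\rho_{rr'}|>v}\pi_r\pi_{r'}\le2M^{-cv^2}\qquad\text{for all }v>0.\tag{10}$$

*Part 2: The second moment.* Let $x:=g^T\mu/\|\mu\|$. We restrict attention to $|x|\le x_0$, with a fixed $x_0\ge1$.

Given $x$, the event $E_r:=\{|g^Tr|\le\delta\}$ confines the standard Gaussian $g^Tp_r/\|p_r\|$ to an interval of length at least $2\delta$. This interval lies in $[-b,b]$, where $b=Cx_0/D_0$. Note that $b^2=o(\sqrt{\ln M})$. Thus
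$$P_r:=P(E_r\mid x)\ge c\,\delta e^{-b^2/2}=\delta M^{-o(1)}.$$
The variable $\Sigma:=\sum_r\pi_r1_{E_r}/P_r$ has conditional mean $1-o(1)$. Its second moment has three parts.

- The diagonal terms contribute at most $M^{-0.99}M^{0.9+o(1)}=o(1)$.
- If $|\rho_{rr'}|\le\frac12$, the formula for the bivariate normal density gives $P(E_r\cap E_{r'}\mid x)\le P_rP_{r'}\exp(Cb^2|\rho_{rr'}|)$. By (10) and $b^4=o(\ln M)$, these pairs contribute at most $1+o(1)$.
- For the other pairs we integrate over $x$ and use $P(E_r\cap E_{r'})\le C\delta^2/D_0$. By (10) they contribute at most $M^{-c+o(1)}$.

Hence $E[(\Sigma-1)^2;\,|x|\le x_0]\to0$. Since $x_0$ is arbitrary, some $E_r$ occurs with probability tending to 1. ∎

**LEMMA 4.3.** *Fix $c_1>0$, and condition on $a_1,\dots,a_{m-1}$. Suppose that $\mathcal K^{(m)}$ has a set $\mathcal R$ of $M$ extreme rays as in Lemma 4.2. If $\ln M\ge\sqrt n$ and $D_0^4\ln M\to\infty$, then $P(T\ge M^{0.1})\to1$ uniformly as $n\to\infty$.*

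*Proof.* Write the last constraint as $g^Tx\le\|g\|$, with $g$ standard Gaussian. Call $g$ *successful* if $T\ge M^{0.1}$.

For $r\in\mathcal R$, consider the unbounded edge of $X_P^{(m)}$ with direction $r$, and let $x_r$ be its point nearest to the origin. Then $x_r^Tr\ge0$. Put $f_r(g):=\|g\|-g^Tx_r$. There are two sufficient conditions for success.

(a) $\|x_r\|\ge M^{0.1}$ and $g^Tr<0$. In this case a half-line of the edge remains feasible. Its endpoint is a vertex of norm at least $\|x_r\|$.

(b) $|f_r(g)|\ge M^{-0.2}$ and $0<g^Tr\cdot\operatorname{sign}f_r(g)\le M^{-0.8}$. In this case the new hyperplane cuts the edge at $x_r+(f_r(g)/g^Tr)\,r$. This is a vertex of norm at least $M^{0.6}$.

Let $\delta:=M^{-0.9}$ and $\delta':=M^{-0.85}$. Let $\mathcal A$ be the event that $\|g\|\le n$ and that no $r\in\mathcal R$ has both $|g^Tr|\le\delta'$ and $|f_r(g)|\le2M^{-0.2}$.

Given the projection of $g$ onto a plane containing $r$ and $x_r$, the variable $\|g\|^2$ has density at most 1. Hence
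$$P(\mathcal A^c)\le o(1)+M\cdot\delta'\cdot8nM^{-0.2}=o(1).$$

Fix $r_0\in\mathcal R$ and consider the segment $g_\zeta:=g+\zeta r_0$, $0\le\zeta\le\delta'$. Each function $\zeta\mapsto g_\zeta^Tr$ has its slope in $[\frac12,1]$.

Assume $\mathcal A$, and suppose that one of these functions vanishes at a point $\zeta_0$ of the segment. Then all points of the segment on one side of $\zeta_0$ are successful. If $\|x_r\|\ge M^{0.1}$, this follows from (a). Otherwise $f_r$ varies by at most $2M^{-0.75}$ along the segment. It therefore keeps its sign and stays at least $M^{-0.2}$ in absolute value, and (b) applies.

So no zero lies strictly between two unsuccessful points. Apart from two end pieces of length $2\delta$, the interval spanned by the unsuccessful points therefore satisfies $\min_r|g_\zeta^Tr|>\delta$.

Now take expectations and divide by $\delta'$. The laws of $g_\zeta$ and $g$ differ by at most $\delta'$ in total variation. We obtain
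$$P(g\text{ is unsuccessful})\le P(\mathcal A^c)+\frac{4\delta}{\delta'}+P\big(\min_r|g^Tr|>\delta\big)+2\delta'.$$
By Lemma 4.2 this tends to 0. ∎

### 4.3. The Typical and the Average Order

We can now put the estimates together.

**THEOREM 4.1.** *Fix $\alpha\in(1,2)$ and $\gamma>0$. There are $c,C>0$, depending only on $\alpha$ and $\gamma$, such that for all large $n$ and $\alpha n\le m\le2n$,*
$$P\big(c\Lambda\le\ln N\le C\Lambda\ \text{ and }\ c\Lambda\le\ln T\le C\Lambda\ \big|\ X_P\text{ is unbounded}\big)\ge1-\gamma.$$

*Proof.* The conditioning event has probability at least $\frac12$, so it at most doubles each error probability.

*Upper bounds.* Let $24\le b\le c_0/\eta$. Apply Lemma 3.1 with $t=b\eta$, and apply Theorem 3.1 to the full system and to the $m$ systems with one constraint deleted. Since $t^2n\ge b^2$, all of $N,N^{(1)},\dots,N^{(m)}$ are at most $\exp(Cb^{1/3}\Lambda)$, except with probability $Ce^{-cb^2}$. By Lemma 4.1,
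$$P\big(\ln\max\{N,T\}>Cb^{1/3}\Lambda\big)\le Ce^{-cb^2}.\tag{11}$$

In addition, $N$ and all $N^{(i)}$ are always at most $2^m$. So Lemma 4.1 also gives
$$P(\ln T>Cm+x)\le e^{-x}\qquad\text{for all }m>n,\ x\ge0.\tag{12}$$

Choose $b$ large in terms of $\gamma$. If $b\le c_0/\eta$, we use (11). Otherwise $\Lambda\ge cn$, and we use (12) and $N\le2^m$.

*Lower bounds.* For $N$ the claim is contained in Theorem 3.2. For $T$, note that $\mathcal K\ne\{0\}$ implies $\mathcal K^{(m)}\ne\{0\}$. Apply Theorem 3.2 to the first $m-1$ constraints, with $(1+\alpha)/2$ in place of $\alpha$. The resulting set $\mathcal R$ satisfies
$$\ln|\mathcal R|\ge c\Lambda\ge cn^{5/6},\qquad D_0^4\ln|\mathcal R|\ge cn\eta^{5/3}\ge cn^{1/6}.$$
Lemma 4.3 completes the proof. ∎

**THEOREM 4.2.** *For all large $n$ the following hold.*

1. *If $\alpha\in(1,2)$ is fixed and $\alpha n\le m\le2n$, then $c\Lambda\le E[\ln T]\le C\Lambda$, where $c>0$ depends only on $\alpha$.*
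2. *If $m\ge2n+3\sqrt{n\ln n}$, then $E[\ln T]\le C\ln m$.*

*Proof. Part 1:* The lower bound follows from Theorem 4.1 with $\gamma=\frac12$, because $\ln T\ge0$.

For the upper bound, (12) suffices if $\eta>c_0/24$. Otherwise we integrate (11) up to $b=c_0/\eta$. Beyond that point the tail probability is at most $e^{-cn}$, and by (12) the remaining contribution is $O(1)$.

*Part 2:* Lemma 4.1 with $L=0$ gives
$$P(T>\lambda)\le3m\,p(m-1,n)+Cmn^{5/2}/\lambda.$$
Together with (12) this yields $E[\ln T]\le C\ln m+Cm^2p(m-1,n)$. In the stated range, Hoeffding's inequality gives
$$p(m-1,n)\le\exp\big(-(m-2n)^2/(2m)\big)\le m^{-2}.\qquad∎$$

*Remark 4.1.* The range of $G$ is distributed as the kernel of a Gaussian $d\times m$ matrix. Hence $N$ has the same law as the number of simplices that contain the origin and have their vertices among $m$ standard Gaussian points of $\mathbb R^d$. Theorem 4.1 therefore also determines the typical order of the logarithm of this simplicial depth.

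## 5. CONCLUDING REMARKS

The phase-I polyhedron of [11] is our $X_P$ with $m+1$ constraints, the additional row being the negative of the objective vector. So Theorem 4.2 evaluates the iteration bound $(m+1)\ln(1+T)$ of that paper. Its expectation is:

- $\Theta(n^2)$ if $m/n$ is fixed in $(1,2)$;
- $\Theta(n^{11/6})$ if $m+1=2n$;
- $O(m\ln m)$ if $m+1\ge2n+3\sqrt{n\ln n}$.

In the first two cases, no sharper estimate of the distribution of $T$ can improve the order of this bound.

These statements concern the bound. They are not lower bounds on the running time, since the algorithm may detect unboundedness long before it passes the last vertex. Indeed, the results of [3] show that another interior-point-method decides whether $\mathcal K=\{0\}$ in $O(\sqrt m\ln m)$ iterations on average. Below the threshold, the condition number and the farthest vertex thus differ sharply: the logarithm of the first is $O(\ln n)$ on average, while that of the second has order $\Lambda$.

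We have determined orders and not constants. It remains open whether $\ln T/\ln N$ tends to 1 on unbounded instances. Our two-sided estimates also leave out the case $m/n\to1$ and the short range between $2n$ and $2n+3\sqrt{n\ln n}$.
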